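\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Topt}{T_{\rm OPT}}
\newcommand{\geni}{\textsf{GEN-I}}
\newcommand{\subheading}[1]{\subsection*{#1}}

\begin{document}
\title{An $O(\log\log n)$-Approximation for Preemptive Stochastic Makespan\\
on Unrelated Machines with Arbitrary Independent Job Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This paper gives an approximation algorithm for preemptively scheduling
jobs of random size on unrelated machines. There are $n$ jobs, $m$
machines, and no precedence constraints. Machine $i$ works on job $j$ at
a known speed $v_{ij}$. A job may move between machines but uses one at
a time. The job sizes are independent, with arbitrary explicitly given
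distributions, and a size is revealed only when its job completes. The
objective is the expected makespan.

Crutchfield, Dzunic, Fineman, Karger, and Scott obtained an
$O(\log\log\min\{m,n\})$-approximation for exponentially distributed
sizes. For general distributions, the best ratio we know of is the
$O(\log n)$ of Shmoys, Wein, and Williamson. We give a randomized
polynomial-time $O(\log\log\min\{m,n\})$-approximation for general
distributions, measured against the optimal adaptive schedule. Both
earlier analyses compare with an offline schedule that knows the sizes.
We show that such a comparison must lose $\Omega(\log n/\log\log n)$ in
general, even for identically distributed jobs on related machines.

\section{Introduction}

A scheduler for a heterogeneous system often knows which machines suit
which jobs, but not how long each job will take. What it has instead is
a distribution, built from earlier runs. As the jobs execute, it learns
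which of them are long, and it can move those to faster machines. The
difficulty is in the timing. If a job moves early, it may waste a scarce
machine. If it moves late, it may delay the whole computation.

In the usual notation, this problem is
$R\,|\,\mathit{pmtn},\,p_j\sim\mathit{stoch}\,|\,\E[C_{\max}]$.
Crutchfield et al.~\cite{CDFKS} came to it from multiprocessor scheduling
under uncertainty (\textsf{SUU}), in which unit jobs fail at random.
They observed that a job that fails at random behaves like a job with a
hidden exponential size, and they obtained the ratio
$O(\log\log\min\{m,n\})$ both for \textsf{SUU} with independent jobs and
for preemptive jobs with exponential sizes. Their algorithm doubles the
work given to each remaining job in every round. With an exponential
tail, $O(\log\log n)$ doublings suffice. With a heavy tail, the number
of doublings can be $\Theta(\log n)$.

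We show that the doubly logarithmic ratio needs no assumption on the
tails. We call the problem with general distributions \geni.

\subheading{Related work}

Malewicz~\cite{Mal} introduced \textsf{SUU}, and Lin and
Rajaraman~\cite{LR} gave its first approximation algorithms. The result
closest to ours is the one for exponential sizes in
\cite[Appendix~C]{CDFKS}. For exponential sizes on related machines,
Weiss and Pinedo~\cite{WP} identified an optimal rule.

Shmoys, Wein, and Williamson~\cite{SWW} studied our machine model with
adversarial hidden sizes. They gave an $O(\log n)$-competitive algorithm
and an $\Omega(\log m)$ lower bound for deterministic algorithms. Their
algorithm ignores distributions, yet to our knowledge it has remained
the best approximation for \geni. For total weighted completion time, in
contrast, a constant ratio is possible without knowing the
distributions~\cite{IKM}.

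In stochastic load balancing, each job is committed to one machine.
Gupta, Kumar, Nagarajan, and Shen~\cite{GKNS} approximate the best fixed
assignment within a constant. Eberle, Gupta, Megow, Moseley, and
Zhou~\cite{EGMMZ} approximate the best adaptive assignment within
$O(\log m/\log\log m)$. Neither benchmark can move a job that turns out
to be long. Doubly logarithmic bounds are also known for identical
machines with limited adaptivity~\cite{SS} and for online graph
balancing with i.i.d.\ arrivals~\cite{BPSS}.

\subheading{Our results}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\hline\hline
 & Job sizes & Compared with & Ratio\\
\hline
Shmoys et al.~\cite{SWW} & arbitrary & offline optimum & $O(\log n)$\\
Crutchfield et al.~\cite{CDFKS} & independent, exponential & offline optimum & $O(\log\log\min\{m,n\})$\\
This work & independent, arbitrary & adaptive optimum & $O(\log\log\min\{m,n\})$\\
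\hline
\end{tabular}
\caption{Preemptive makespan on unrelated machines with hidden job sizes.}
\label{tab}
\end{table}

Let $\E[\Topt]$ be the least expected makespan of any adaptive schedule,
with no limit on its computation. Table~\ref{tab} compares our main
result with earlier bounds.

\begin{theorem}\label{thm:main}
For independent job sizes with arbitrary, explicitly listed
finite-support distributions, \geni\ has a randomized polynomial-time
schedule with expected makespan
$O(\log\log\min\{m,n\})\cdot\E[\Topt]$.
\end{theorem}

Finite support is needed only for the running time. The competitive
analysis of \cite{CDFKS,SWW} cannot prove Theorem~\ref{thm:main},
because the offline optimum is too weak a lower bound.

\begin{theorem}\label{thm:gap}
There are instances with $n$ i.i.d.\ jobs and $\Theta(n)$ related
machines in which the expected offline optimum is $O(1)$, while
$\E[\Topt]=\Omega(\log n/\log\log n)$.
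\end{theorem}

Our algorithm works with small groups of jobs. If machine time is sold
at fixed prices, we can compute a nearly cheapest adaptive \emph{plan}
for a group of about $\log n/\log\log n$ jobs. We can also set the
prices so that every machine has small expected load. Plans that run
side by side still collide. When two sets of jobs collide, we stop both
and merge them into a \emph{cluster}, which receives a joint plan of its
own.

A new joint plan may be as likely to collide as the old ones were, since
the optimal schedule may keep some machines busy with just these rare
clusters. The main idea is to hold each joint plan back for two rounds.
It is run only if its cluster collides twice more. The suitably scaled
collision rates then satisfy
$\varepsilon_{r+2}\le\varepsilon_r\varepsilon_{r+1}$, so $O(\log\log n)$
rounds suffice.

We borrow several tools. Separating stochastic control problems by
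prices is Lagrangian relaxation as in~\cite{Whi}, and we find the prices
by multiplicative weights~\cite{PST}. Random delays come
from~\cite{LMR}. Solving small sets of conflicts exhaustively follows
Beck~\cite{Beck}, and recurrences like ours appear in balanced
allocations~\cite{ABKU,Voc}. Other borrowed arguments are credited where
they are used.

\subheading{Paper organization}

Section~\ref{sec:prelim} defines the problem and reformulates it with a
deadline. Section~\ref{sec:simple} gives a simple logarithmic
approximation and constructs the schedule that we compare against.
Section~\ref{sec:plans} computes plans and prices, and
Section~\ref{sec:merge} presents the main algorithm.
Appendix~\ref{app:reform} justifies the reformulation, and
Appendix~\ref{app:gap} proves Theorem~\ref{thm:gap}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the model and reduces Theorem~\ref{thm:main} to a
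statement about one deadline. Logarithms are to base $2$. In
approximation ratios, $\log\log x$ is read as $1$ for $x<4$.

\subheading{The \geni\ problem}

An instance has $n$ jobs, $m$ machines, and speeds $v_{ij}\ge0$, with
$v_j=\max_i v_{ij}>0$ for every job. The sizes $p_j\ge 0$ are
independent, and each distribution is given as a list of values and
probabilities. All input numbers are rational. Running job $j$ on
machine $i$ for time $z$ gives it $v_{ij}z$ units of \emph{work}. The
job completes when its work reaches $p_j$, and until then it is
\emph{live}. At any moment, a machine runs at most one job and a job
runs on at most one machine. Preemption and migration are free.

\begin{fact}[Lawler and Labetoulle~\cite{LL}]\label{fact:LL}
Let $(z_{ij})$ be a nonnegative matrix whose row and column sums are at
most $t$. In polynomial time one can find a preemptive timetable of
length $t$ in which machine $i$ runs job $j$ for total time $z_{ij}$.
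\end{fact}

For a work vector $w\ge0$, let $\|w\|$ be the least $t$ for which such a
matrix satisfies $\sum_i v_{ij}z_{ij}\ge w_j$ for all $j$. This is the
value of a linear program. It is convex, homogeneous, and monotone in
$w$. The \emph{offline optimum} is $\|p\|$, and no execution completes
all jobs before that time.

\subheading{Schedules}

A \emph{schedule} assigns jobs to machines based on the completions it
has seen and on its own random choices. Given everything a schedule has
seen, the sizes of the live jobs are independent. Each has its original
law, conditioned on exceeding the work that the job has received.

We often \emph{replay} a schedule $\Sigma$ on jobs that have already
received work. To do so, we run $\Sigma$ with virtual work counters that
start at zero. A machine idles while the counter of its job is below the
job's real work. We tell $\Sigma$ that job $j$ is complete when its
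counter reaches $p_j$, which we can do because the real work is never
behind the counter. Thus the behavior of $\Sigma$ depends only on the
sizes and on its own random choices. Afterwards, the real work of a job
is the larger of its old work and its counter.

We can also run $\Sigma$ on a subset of the jobs. We choose sizes for
the other jobs, simulate them, and idle in their place.

\subheading{Problem reformulation}

Let $L=\lceil\log n\rceil$. The \emph{checkpoints} of job $j$ are
$a_{jk}=2^kv_j/n$ for $k=0,\dots,L$. An instance is \emph{rounded} if
$m\le n^2$ and each $p_j$ always equals a checkpoint. A rounded instance
is \emph{feasible} if some schedule completes all jobs by time $3$ with
probability at least $0.99$.

\begin{theorem}\label{thm:core}
For rounded instances with $n$ above an absolute constant $n_0$, there
is a randomized polynomial-time schedule that stops after time
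$O(\log\log n)$. If the instance is feasible, it completes all jobs with
probability at least $0.9$.
\end{theorem}

Appendix~\ref{app:reform} derives Theorem~\ref{thm:main} from
Theorem~\ref{thm:core}. In Sections~\ref{sec:simple}--\ref{sec:merge},
the instance is rounded and feasible, and $n$ is sufficiently large.

\section{Median Steps and a Reference Schedule}\label{sec:simple}

We first describe a step that halves the number of live jobs in
expectation. We then turn the feasibility assumption into a bound on an
expectation, which is the form that prices require.

\subheading{An $O(\log n)$-approximation}

The \emph{median} $a_j$ of a live job is its smallest checkpoint with
$\Pr[p_j\le a_j]\ge1/2$ under its current conditional law. A
\emph{median step} on a set of live jobs runs each of them until it
completes or its work reaches $a_j$. With $a_j=0$ for all other jobs,
this takes time at most $\|a\|$. Each job in the step remains live with
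probability at most $1/2$. What happens to it depends only on its own
size and previous work.

\begin{lemma}\label{lem:median}
For any schedule, with probability at least $0.96$ every median step
that it takes lasts at most $12$.
\end{lemma}
\begin{proof}
Let $A$ be the event $\|p\|\le3$, so $\Pr[A]\ge0.99$. The conditional
probabilities that $A$ fails, taken at the starts of the median steps,
form a nonnegative martingale. By the maximal inequality, they all stay
at most $1/4$ with probability at least $0.96$. Condition on the past at
such a step. Since $\Pr[p_j\ge a_j]\ge1/2$, we have
$\E[p_j\one_A]\ge a_j/4$. Convexity gives $\|\E[p\one_A]\|\le3$, and so
$\|a\|\le12$.
\end{proof}

Hence $O(\log n)$ median steps complete all jobs with good probability.
Our final schedule can afford only $O(\log\log n)$ of them.

\subheading{A schedule that leaves few jobs unfinished}

A schedule that succeeds with probability $0.99$ may leave $\Omega(n)$
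jobs unfinished in expectation. The next lemma removes this possibility.
Its proof runs Marton's coupling~\cite{Mar} online. It is a relative of
Talagrand's inequality on control by several points~\cite{Tal}; for
online forms of concentration, see also~\cite{EMM}.

\begin{lemma}\label{lem:ref}
There is a schedule $\Pi$ that stops at time $6$ and leaves at most $L$
jobs unfinished in expectation.
\end{lemma}
\begin{proof}
Generate the sizes with independent coins $b_e\in\{0,1\}$, indexed by
$e=(j,k)$ for $0\le k<L$. Job $j$ ends at the first checkpoint whose
coin is $0$, or at checkpoint $L$ if there is none. Let
$h_e=\Pr[b_e=1]$. By averaging, some deterministic schedule $\Sigma$
completes all jobs by time $3$ with probability at least $0.99$. Stopped
at time $3$, it is a decision tree that reads coin $(j,k)$ when job $j$
reaches checkpoint $k$. Let $P$ be the law of its transcript, and let
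$Q$ be this law conditioned on success.

A \emph{run} follows $\Sigma$ from zero virtual work, but alters the
coins reported to it. Suppose that $\Sigma$ reads $e$. Let $q$ be the
probability under $Q$ that this coin is $1$, given the transcript so
far.
\begin{itemize}
\item If $q<h_e$ and $b_e=1$, report $0$ with probability $1-q/h_e$. We
call this a \emph{drop} at $e$.
\item If $q>h_e$ and $b_e=0$, report $1$ with probability
$(q-h_e)/(1-h_e)$.
\end{itemize}
Otherwise report $b_e$. We observe $b_e$ if the real job reaches this
checkpoint. If the job ended earlier, its machines idle and we toss
$b_e$ ourselves. Since $b_e$ is independent of the run so far, the
report is $1$ with probability $q$. The transcript therefore has law
$Q$, and $\Sigma$ always sees every job complete. A job can remain
unfinished only if one of its coins suffers a drop.

The schedule $\Pi$ performs two runs, with the same coins $b$ and with
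independent alterations. Let $\alpha_e(b)$ be the probability of a drop
at $e$ in one run, given $b$. The runs are independent given $b$, so the
expected number of unfinished jobs is at most
\[
\sum_j\E\Big[\Big(\sum_k\alpha_{(j,k)}(b)\Big)^2\Big]
\le L\sum_e\E[\alpha_e(b)^2].
\]
Let $I_e$ indicate that the run reads $e$ with $q<h_e$. Then
$\alpha_e(b)=\E[I_eb_e(1-q/h_e)\mid b]$. Neither $I_e$ nor $q$ depends
on $b_e$, so Jensen's inequality gives
\[
\E[\alpha_e(b)^2]\le\E\big[I_e(h_e-q)^2/h_e\big].
\]
For $q\le h$, the relative entropy of two coins, in nats, satisfies
\[
\mathrm{KL}(q\,\|\,h)=\int_q^h\frac{t-q}{t(1-t)}\,dt\ge\frac{(h-q)^2}{2h}.
\]
By the chain rule,
$\sum_e\E[\alpha_e(b)^2]\le2\,\mathrm{KL}(Q\,\|\,P)\le2\ln(1/0.99)\le1$.
\end{proof}

We never compute $\Pi$. It appears only in the analysis.

\section{Plans for Small Groups of Jobs}\label{sec:plans}

This section shows how to schedule one small group, how to keep the
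expected load of many groups low, and how groups share a machine. Set
\[
g=2\Big\lceil\frac{\log n}{2\log\log n}\Big\rceil,\qquad
\Delta=2g(L+1),\qquad \tau=24/\Delta,\qquad U=100L .
\]

\subheading{Computing a plan}

A \emph{group} is a set $Y$ of at most $g$ live jobs, taken with their
current conditional laws. A \emph{plan} for $Y$ starts from zero virtual
work and has $\Delta$ \emph{slots}. At the start of each slot it
chooses, based on the completions it has seen in $Y$, a matrix
$(z_{ij})_{j\in Y}$ of processing times. The matrix has row and column
sums at most $\tau$, has at most $3g$ nonzero entries, and takes no job
past its next checkpoint.

The plan's \emph{usage} of machine $i$ is the sum of row $i$ over all
slots. The plan \emph{misses} a job that it does not complete. Given
prices $\lambda_0,\dots,\lambda_m\ge0$, its \emph{cost} is $\lambda_0$
per missed job plus $\lambda_i$ per unit of usage of machine $i$. The
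cost of a general schedule for $Y$ is defined in the same way.

\begin{lemma}\label{lem:plan}
Given a group $Y$ and prices, one can deterministically compute in
polynomial time a plan whose expected cost is at most twice that of any
schedule for $Y$ that starts from zero work and stops at time $6$.
\end{lemma}
\begin{proof}
The checkpoints cut the work of a job into $L+1$ \emph{pieces}. Divide
each piece into $\Delta$ equal parts, and call the endpoints \emph{grid
points}. We optimize over plans that leave every job at a grid point
after every slot, ignoring for now the bound on nonzero entries.

Let $\Sigma$ be a schedule for $Y$ that stops at time $6$. We may assume
that it is deterministic. Cut its execution at the multiples of $\tau/2$
and whenever a job reaches a checkpoint. This gives at most
$\Delta/2+g(L+1)=\Delta$ intervals. No information arrives inside an
interval, so its matrix of processing times is known at its start.

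We use one slot per interval. If $\Sigma$ does a fraction $f$ of some
piece in the interval, the plan does a fraction
$\lfloor2f\Delta\rfloor/\Delta$ of that piece, or the rest of the piece
if less remains. This scales the job's column by a factor of at most
$2$. A piece meets at most $\Delta$ intervals, so these rounded
fractions sum to at least $2-1=1$ by the time $\Sigma$ finishes it. The
plan thus learns each outcome in time to continue the simulation. It
completes every job that $\Sigma$ completes, with at most twice the
usage.

The best such plan is found by dynamic programming. A state records the
slot and, for each job, its grid point or the fact that it is complete.
There are at most $\Delta((L+1)\Delta+2)^g=n^{O(1)}$ states. An action
names the next grid points, and the cheapest matrix that realizes it is
the solution of a linear program. Take a vertex solution. Apart from
sign constraints, at most $3g$ constraints are tight: $g$ work
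equations, $g$ column sums, and $g$ row sums, the last because all
entries sum to at most $g\tau$. So the matrix has at most $3g$ nonzero
entries.
\end{proof}

\subheading{Setting prices}

A \emph{rule} is a list of price vectors. A group \emph{draws a plan}
from a rule by picking a uniformly random vector from the list and
applying Lemma~\ref{lem:plan}. Once the rule is fixed, the plan depends
on nothing outside the group.

An \emph{experiment} is a polynomial-time schedule that at some point
stops and outputs disjoint groups. Let each of these groups draw a plan
from a rule. The rule is \emph{valid} for the experiment if the total
usage of each machine has expectation at most $60$, and the total number
of missed jobs has expectation at most $10U$. These expectations are
over the sizes, the experiment, and the draws.

\begin{lemma}\label{lem:rule}
Condition on any past execution under which $\Pi$, if replayed, leaves
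at most $U$ jobs unfinished in expectation. For any experiment that
starts from there, one can compute in polynomial time a rule that is
valid with probability at least $1-1/n$.
\end{lemma}
\begin{proof}
For a probability vector $y=(y_0,\dots,y_m)$, use the prices
$\lambda_0=y_0/(2U)$ and $\lambda_i=y_i/12$. When all groups use these
prices, let $f_0(y)$ be the expected number of missed jobs divided by
$2U$. Let $f_i(y)$ be the expected usage of machine $i$ divided by $12$.
The expected total cost is then $y\cdot f(y)$.

We claim that $y\cdot f(y)\le1$. Condition on the history of the
experiment. One schedule available to a group $Y$ is to run $\Pi$ on
$Y$, with the other sizes sampled from their conditional laws. The size
vector that $\Pi$ sees then has exactly the conditional law of $p$. So
the expected cost of this schedule is the conditional expected cost that
$\Pi$ incurs on the jobs of $Y$. The groups are disjoint. Summing over
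them, removing the conditioning, and using Lemma~\ref{lem:plan}, we get
\[
y\cdot f(y)\le2\Big(U\lambda_0+6\sum_{i\ge1}\lambda_i\Big)=1 .
\]

Now start with $m+1$ unit weights, and repeat the following
$I=\lceil2n\log(m+1)\rceil$ times. Let $y$ be the normalized weights,
and add its prices to the rule. Estimate $f(y)$ by an average $\hat f$
over simulations of the experiment with sampled sizes. Multiply weight
$i$ by $1+\hat f_i/(2n)$.

Every sample lies in $[0,2n]$. By Hoeffding's inequality, polynomially
many samples make all estimates accurate to within $1$, with probability
at least $1-1/n$. In that case $y\cdot\hat f\le2$, so the final total
weight is at most $(m+1)e^{I/n}$. Since $1+x\ge2^x$ on $[0,1]$, the
average of $\hat f_i$ over the iterations is at most
$2n\log(m+1)/I+2\log e<4$. The average of $f_i$ is therefore at most
$5$, which is validity.
\end{proof}

\subheading{Sharing the machines}

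In each slot, a plan makes one \emph{request} to each machine that it
uses, and so at most $3g$ requests. The \emph{scale} of a request for
total time $x$ is the largest $s\in\{0,\dots,L\}$ with
$x\le\tau2^{-s}$. Note that $\tau2^{-s}\le2x+\tau/n$. For an experiment
and a valid rule, let $N_{is}$ be the expected number of scale-$s$
requests to machine $i$. A machine receives at most $n\Delta$ requests,
so
\begin{equation}\label{eq:requests}
\sum_sN_{is}2^{-s}\le(2\cdot60+24)/\tau=6\Delta .
\end{equation}

The \emph{solo rule} is a valid rule for the experiment that outputs the
$n$ singletons at time zero. A \emph{solo plan} for a job is a plan
drawn from this rule for the job's original law. We can compute the
values $N^*_{is}$ of the solo rule exactly. We give machine $i$
\[
\ell_{is}=\big\lceil N^*_{is}/\Delta+2^s/(L+1)\big\rceil
\]
\emph{lanes} of scale $s$. Each request \emph{claims} a uniformly random
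lane of its machine and scale. We regard these random choices as part of
drawing the plan. The claims of a drawn plan are then a function of the
sizes of its jobs. Let $B=6\Delta(L+1)$.

\begin{lemma}\label{lem:lanes}
There are at most $18n^3$ lanes, and the following hold.
\begin{enumerate}
\item[(a)] Take one slot from each of several plans for disjoint groups.
If no lane is claimed more than $k\ge1$ times, these slots can be
executed together in time $9k\tau$.
\item[(b)] For an experiment and a valid rule, the expected number of
claims on any lane is at most $B$. For the solo rule it is at most
$\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:requests}, $\sum_s\ell_{is}2^{-s}\le6+1+2=9$. So each of
the at most $n^2$ machines has at most $9\cdot2^L\le18n$ lanes. In (a),
the combined matrix has row sums at most $9k\tau$ and column sums at
most $\tau$, and Fact~\ref{fact:LL} applies. In (b), the expectation is
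$N_{is}/\ell_{is}$, which is at most $B$ by \eqref{eq:requests}. Also
$N^*_{is}/\ell_{is}\le\Delta$ by the choice of $\ell_{is}$.
\end{proof}

\section{An $O(\log\log n)$-Approximation}\label{sec:merge}

This section proves Theorem~\ref{thm:core}. Our schedule, MERGE, has
four phases. The \emph{opening} runs solo plans and leaves a sparse set
of stopped jobs. The \emph{merging rounds} process these jobs in
clusters. The \emph{reserve phase} handles clusters that had too many
live jobs to form a group. A few median steps then finish the jobs that
the plans missed. We use the parameters
\[
D=12g\Delta,\qquad \mu=\frac1{4BD^2},\qquad
C=\lceil11\log\log n\rceil,\qquad R=2\lceil\log(2L)\rceil .
\]
Note that $1/\mu=O(\log^9n)$.

We twice need the following weighted form of the disjointness lemma of
Erd\H{o}s and Tetali~\cite{ET}.

\begin{lemma}\label{lem:disjoint}
Let the random variables $\omega_j$ be independent. For each nonempty
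set $Z$ of jobs, let $X_Z\in[0,1]$ depend only on
$\omega_Z=(\omega_j)_{j\in Z}$, and suppose that $\sum_Z\E[X_Z]\le\nu$.
Then every random family $\mathcal F$ of pairwise disjoint sets
satisfies
\[
\Pr\Big[\sum_{Z\in\mathcal F}X_Z\ge k\Big]\le e\,(1+1/\nu)^{-k}.
\]
\end{lemma}
\begin{proof}
The product $\prod_{Z\in\mathcal F}(1+X_Z/\nu)$ is at most the sum of
$\prod_{Z\in\mathcal G}(X_Z/\nu)$ over all families $\mathcal G$ of
disjoint sets. The factors of each term are independent, so the sum has
expectation at most $\prod_Z(1+\E[X_Z]/\nu)\le e$. Now use
$(1+1/\nu)^x\le1+x/\nu$ for $x\in[0,1]$ and Markov's inequality.
\end{proof}

\subheading{The opening}

Each job independently draws a solo plan and a delay that is uniform in
$\{0,\dots,\Delta-1\}$. The opening has $2\Delta$ steps. After its
delay, a job runs one slot of its plan per step, unless it has been
stopped. Before each step, as long as some lane is claimed in this step
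by $C$ or more unstopped jobs, we stop exactly $C$ of them and call them
a \emph{bundle}. We then execute the step for the unstopped jobs. By
Lemma~\ref{lem:lanes}(a), the opening takes time $O(C)$.

Let $J_0$ be the set of stopped jobs. For $j\in J_0$ and a lane $\rho$,
let $x_j(\rho)$ be the conditional probability, given the opening, of
the following event: job $j$ survives $C$ further median steps, and a
freshly drawn solo plan for $j$ claims $\rho$ in some slot. The opening
is \emph{good} if
\begin{enumerate}
\item[(i)] $\sum_{j\in J_0}x_j(\rho)\le\mu$ for every lane $\rho$, and
\item[(ii)] given the opening, $\Pi$ would leave at most $U$ jobs
unfinished in expectation.
\end{enumerate}

\begin{lemma}\label{lem:opening}
The opening is good with probability at least $0.99-o(1)$.
\end{lemma}
\begin{proof}
Condition (ii) holds with probability at least $0.99$, by
Lemma~\ref{lem:ref} and Markov's inequality.

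For (i), fix $\rho$. Let $\omega_j$ consist of the size, plan, and delay
of job $j$. It determines the \emph{free run} of $j$, in which $j$ is
never stopped. By Lemma~\ref{lem:lanes}(b) and the random delays, the
expected number of free runs that claim a given lane in a given step is
at most $1$.

Let $X_j^t$ be the value that $x_j(\rho)$ would take if the free run
were stopped before step $t$, or $0$ if $j$ is complete by then. It
depends only on $\omega_j$, and $X_j^t\le2^{-C}$. It is at most the
conditional probability that a fresh solo plan for $j$ claims $\rho$.
Taking expectations and using Lemma~\ref{lem:lanes}(b), we get
$\sum_j\E[X_j^t]\le\Delta$.

For a set $Z$ of $C$ jobs, let $X_Z$ be the maximum of
$\sum_{j\in Z}X_j^t$ over the steps $t$ in which all free runs of $Z$
claim a common lane. Let $X_Z=0$ if there is no such step, or if
$|Z|\ne C$. Then $X_Z\le\eta$, where $\eta=C2^{-C}$. To bound
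$\sum_Z\E[X_Z]$, we sum over the step $t$, the job $j$, the at most $3g$
lanes that $j$ claims in step $t$, and the other $C-1$ jobs. By
independence,
\[
\sum_Z\E[X_Z]\le2\Delta\cdot\Delta\cdot3g\cdot\frac1{(C-1)!}\le\eta ,
\]
where the last inequality uses $(C-1)!=(\log n)^{\omega(1)}$.

The bundles partition $J_0$, so $\sum_{j\in J_0}x_j(\rho)$ is at most
the sum of $X_Z$ over the bundles. Apply Lemma~\ref{lem:disjoint} to the
variables $X_Z/\eta$ with $\nu=1$. The sum exceeds $5L\eta$ with
probability at most $e/n^5$. We have $5L\eta\le\mu$, and a union bound
over the lanes finishes the proof.
\end{proof}

\subheading{The merging rounds}

We take $C$ median steps on $J_0$. Each job of $J_0$ that is still live
becomes a \emph{cluster} of rank $0$. A cluster of rank $r+1$ will be
the union of two clusters of rank $r$, its \emph{children}. Completed
jobs remain members of their clusters, so a cluster of rank $r$ has
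exactly $2^r$ members.

In round $r=0,\dots,R$, the clusters of rank $r$ act together as
follows. Each of them begins the round with at most $2g$ live jobs.
\begin{enumerate}
\item Each cluster splits its live jobs, in index order, into four parts
of size at most $g/2$. Each part draws a \emph{reserve plan} from a rule
$\mathcal R'_r$. These plans are stored.
\item Six median steps are taken on the live jobs of these clusters. A
cluster that still has more than $g$ live jobs is \emph{set aside}, and
takes no further part in the rounds.
\item Each remaining cluster draws a \emph{joint plan} for its live jobs
from a rule $\mathcal R_r$. This plan is also stored.
\item If $r\ge2$, each remaining cluster replays the joint plans of its
four \emph{grandchildren}, one after another. If $r\le1$, it instead
replays a fresh solo plan for each member, one after another. This takes
at most $4\Delta$ steps of one slot each.

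Two unstopped clusters \emph{collide} in a step if they claim a common
lane in it. Before the step, we choose a maximal matching of colliding
clusters, greedily in the lexicographic order of their smallest members.
Matched clusters stop for the rest of the round, and each matched pair
becomes a cluster of rank $r+1$. The others execute the step. A cluster
that is never stopped leaves the process.
\end{enumerate}
Both children of a new cluster passed item~2, so it has at most $2g$
live jobs, as required. No lane is claimed twice in an executed step, so
item~4 takes time at most $4\Delta\cdot9\tau=O(1)$.

All the rules are computed right after the opening, in order of $r$,
using Lemma~\ref{lem:rule}. The experiment for $\mathcal R'_r$ runs the
process above up to item~1 of round $r$ and outputs the parts. The
experiment for $\mathcal R_r$ runs it up to item~3 of round $r$ and
outputs the live sets of the remaining clusters. Each experiment uses
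only rules that are already computed, so it runs in polynomial time.

Until the end of Lemma~\ref{lem:reserve}, we condition on a good opening
and fix valid rules. We give each $j\in J_0$ a fresh random string, and
now let $\omega_j$ consist of $p_j$ and this string. The $\omega_j$ are
independent. A cluster takes its random choices from the string of its
smallest member, with a separate portion for each round and purpose.

\subheading{Bounding the collisions}

The process, beginning with the $C$ median steps, can be run on any
subset of $J_0$ with the same rules and the same $\omega_j$. Call a set
$Z$ of $2^r$ jobs \emph{viable} if it becomes a cluster when the process
is run on $Z$ alone. Call it \emph{real} if it becomes a cluster when
the process is run on $J_0$. Viability depends only on $\omega_Z$, which
gives us independence. The rules, however, control only real clusters.
We relate the two notions below.

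For a viable $Z$ of rank $r$, let $\Lambda(Z)$ be the set of lanes that
$Z$ claims in item~4 of round $r$ when it is run alone. Let $\Lambda(Z)$
be empty if $Z$ is not viable or is set aside. Then $\Lambda(Z)$ depends
only on $\omega_Z$, and $|\Lambda(Z)|\le4\Delta\cdot3g=D$. Define
\[
\mu_r=\max_\rho\sum_{Z\subseteq J_0,\ |Z|=2^r}\Pr[\rho\in\Lambda(Z)] .
\]
If $A$ is a set of at most $D$ lanes that is determined by $\omega_Y$,
then independence gives
\begin{equation}\label{eq:attach}
\sum_{Z\cap Y=\emptyset,\ |Z|=2^r}
\Pr[\Lambda(Z)\cap A\ne\emptyset\mid\omega_Y]\le D\mu_r .
\end{equation}

\begin{lemma}\label{lem:local}
Let $Z\subseteq J_0$ have $2^r$ jobs, where $r\le R$.
\begin{enumerate}
\item[(a)] If $Z$ becomes a cluster in the process on some set
$J'\supseteq Z$, then $Z$ is viable. Up to its formation, its jobs have
the same history as when $Z$ is run alone.
\item[(b)] Suppose that $\mu_{r'}\le\mu$ for all $r'<r$. Then every
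function $f\ge0$ of $\omega_Z$ satisfies
\[
\E[f\,\one\{Z\text{ viable}\}]\le2\,\E[f\,\one\{Z\text{ real}\}].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Clusters affect one another only through the matchings. Suppose that no
edge of a greedy matching leaves a vertex set $V$. Then the greedy
matching of the subgraph induced by $V$ is the restriction of the
original one, because an edge is rejected only on account of an earlier
matched edge. So the processes on $J'$ and on $Z$ agree on the jobs of
$Z$ until the former matches a cluster inside $Z$ with one outside $Z$.
In (a), this does not happen before $Z$ forms.

For (b), fix an $\omega_Z$ for which $Z$ is viable. If $Z$ is not real,
then some proper descendant $Y$ of $Z$, of rank $r'<r$, is matched with
a real cluster $Y'$ that is disjoint from $Z$. By (a),
$\Lambda(Y)\cap\Lambda(Y')\ne\emptyset$. The descendants of $Z$ are
determined by $\omega_Z$, and there are fewer than $2^{R+1}\le32L^2$ of
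them. By \eqref{eq:attach}, the conditional probability that $Z$ is not
real is at most $32L^2D\mu=8L^2/(BD)\le1/2$.
\end{proof}

The next lemma is the reason for holding back the joint plans.

\begin{lemma}\label{lem:decay}
For $0\le r\le R$ we have
$\mu_r\le2\mu\cdot2^{-2^{\lfloor r/2\rfloor}}\le\mu$. The probability of
a collision in round $R$ is at most $1/n$.
\end{lemma}
\begin{proof}
Fix a lane $\rho$. Condition (i) of a good opening gives $\mu_0\le\mu$.

If $\rho\in\Lambda(Z)$ for a pair $Z$, then we can write $Z=\{j,j'\}$ so
that three things hold. Job $j$ survived the $C$ median steps, its solo
plan for round $1$ claims $\rho$, and
$\Lambda(\{j\})\cap\Lambda(\{j'\})\ne\emptyset$. The random choices for
that plan are used nowhere else. Summing over $j'$ by \eqref{eq:attach}
and then over $j$ by (i), we get $\mu_1\le\mu\cdot D\mu_0\le\mu$.

Now assume the bound up to rank $r+1$, and let $\rho\in\Lambda(Z)$ with
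$|Z|=2^{r+2}$. Then the joint plan of some grandchild $Y$ of $Z$ claims
$\rho$. Let $Y'$ be the sibling of $Y$, and let $W=Z\setminus(Y\cup Y')$.
By Lemma~\ref{lem:local}(a), the following events occur:
\begin{enumerate}
\item[1.] $Y$ is viable, and the joint plan that it draws when run alone
claims $\rho$;
\item[2.] $\Lambda(Y)\cap\Lambda(Y')\ne\emptyset$;
\item[3.] $\Lambda(Y\cup Y')\cap\Lambda(W)\ne\emptyset$.
\end{enumerate}
We sum the probability that all three occur over all disjoint triples
$(Y,Y',W)$ of these sizes. Given $\omega_{Y\cup Y'}$, the sum over $W$
contributes a factor of at most $D\mu_{r+1}$, by \eqref{eq:attach}.
Given $\omega_Y$, the sum over $Y'$ contributes at most $D\mu_r$. By
Lemma~\ref{lem:local}(b), the sum over $Y$ of the probability of
event~1 is at most twice the expected number of real clusters of rank
$r$ whose joint plans claim $\rho$. Since $\mathcal R_r$ is valid,
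Lemma~\ref{lem:lanes}(b) bounds this sum by $2B$. Hence
\[
\mu_{r+2}\le2BD^2\mu_r\mu_{r+1}.
\]
Put $\varepsilon_r=2BD^2\mu_r=\mu_r/(2\mu)$. Then
$\varepsilon_0,\varepsilon_1\le1/2$ and
$\varepsilon_{r+2}\le\varepsilon_r\varepsilon_{r+1}$, which proves the
bound.

In particular, $\mu_R\le2\mu\,2^{-2L}\le2\mu/n^2$. There are at most $n$
real clusters of rank $R$, so the expected number of viable sets of that
rank is at most $2n$. By \eqref{eq:attach}, a collision in round $R$ has
probability at most $2nD\mu_R\le1/n$.
\end{proof}

\subheading{Handling large clusters}

In the reserve phase, every cluster that was set aside replays its four
reserve plans from the round in which it was set aside, one after
another. All these clusters run together for $4\Delta$ steps, and none
is stopped.

\begin{lemma}\label{lem:reserve}
With probability $1-o(1)$, the reserve phase takes time $O(\log\log n)$.
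\end{lemma}
\begin{proof}
Fix a lane $\rho$. For a set $Z$ of $2^r$ jobs with $r\le R$, consider
the process on $Z$ alone. Let $X_Z$ indicate that $Z$ is viable, that it
is set aside, and that one of its four reserve plans claims $\rho$.

Condition on this process up to the start of round $r$, and let $Y$ be
one of the four parts. Whether the plan of $Y$ claims $\rho$ depends
only on the sizes in $Y$ and on fresh random choices. For $Z$ to be set
aside, more than $g/2$ of its at most $2g$ live jobs \emph{outside} $Y$
must survive six median steps. That event is independent of the first,
and its probability is at most $2^{2g}(2^{-6})^{g/2}=2^{-g}$.

We sum over parts, sets, and ranks, using Lemma~\ref{lem:local}(b) and
the validity of the rules $\mathcal R'_r$. This gives
\[
\sum_Z\E[X_Z]\le(R+1)\cdot2B\cdot2^{-g}\le2^{-g/2}.
\]
The clusters that are really set aside are disjoint. Let
$k=\lceil10L/g\rceil=O(\log\log n)$. By Lemmas~\ref{lem:local}(a)
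and~\ref{lem:disjoint}, the probability that $k$ or more of them claim
$\rho$ is at most $e\,2^{-gk/2}\le e/n^5$. So with probability $1-o(1)$
this happens for no lane, and Lemma~\ref{lem:lanes}(a) bounds the time
by $4\Delta\cdot9k\tau=O(k)$.
\end{proof}

\subheading{Finishing the remaining jobs}

MERGE ends with $C$ median steps on all live jobs.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Let $G$ be the event that all rules are valid, the opening is good, and
round $R$ has no collision. By Lemmas~\ref{lem:rule}, \ref{lem:opening},
and~\ref{lem:decay}, $\Pr[G]\ge0.99-o(1)$.

Suppose that $G$ holds, and consider a job that is live after the
reserve phase. Either it was not stopped in the opening, or its last
cluster was never stopped, or its last cluster was set aside. In each
case the job belongs to a plan that was run to its end, so that plan
missed it.

Each job has at most three solo plans, which we may regard as drawn in
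advance. All other plans come from $2(R+1)$ valid rules. Thus the number
$N$ of jobs that are live after the reserve phase satisfies
$\E[N\one_G]\le(2R+5)\cdot10U$. The probability that $G$ holds and some
job survives the last $C$ median steps is at most
$2^{-C}\E[N\one_G]=o(1)$.

The opening takes time $O(C)$, and item~4 takes total time $O(R)$. There
are $2C+6(R+1)$ median steps. By Lemmas~\ref{lem:median}
and~\ref{lem:reserve}, MERGE therefore completes all jobs within time
$O(\log\log n)$ with probability at least $0.95-o(1)\ge0.9$. We cut it
off at that time bound. Its computation consists of $O(\log\log n)$
applications of Lemma~\ref{lem:rule} and polynomially many dynamic and
linear programs.
\end{proof}

\section{Conclusion}

We have shown that the doubly logarithmic ratio known for exponential
sizes holds for arbitrary independent sizes, although the offline
optimum can be smaller by a nearly logarithmic factor. We have not tried
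to optimize the constants or the polynomial running time, and we do not
know whether a constant ratio is possible. Our proof needs each plan to
touch few machines. It therefore does not cover jobs that run on many
machines at once, as they may in \textsf{SUU}. That model with general
distributions, and the problem with precedence constraints, are natural
next questions.

\begin{thebibliography}{99}\small
\bibitem{ABKU} Y.~Azar, A.~Broder, A.~Karlin, and E.~Upfal. Balanced
allocations. \emph{SIAM J. Comput.}, 29(1), 1999.
\bibitem{BPSS} N.~Bansal, M.~Prabhu, S.~Singla, and S.~M. Sundaram.
Online graph balancing and the power of two choices. arXiv:2604.04159,
2026.
\bibitem{Beck} J.~Beck. An algorithmic approach to the Lov\'asz local
lemma~I. \emph{Random Struct. Algorithms}, 2(4), 1991.
\bibitem{CDFKS} C.~Crutchfield, Z.~Dzunic, J.~T. Fineman, D.~R. Karger,
and J.~H. Scott. Improved approximations for multiprocessor scheduling
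under uncertainty. In \emph{SPAA}, 2008. arXiv:0802.2418.
\bibitem{EGMMZ} F.~Eberle, A.~Gupta, N.~Megow, B.~Moseley, and R.~Zhou.
Configuration balancing for stochastic requests. In \emph{IPCO}, 2023.
\bibitem{ET} P.~Erd\H{o}s and P.~Tetali. Representations of integers as
the sum of $k$ terms. \emph{Random Struct. Algorithms}, 1(3), 1990.
\bibitem{EMM} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational
concentration of measure: optimal bounds, reductions, and more. In
\emph{SODA}, 2020.
\bibitem{GKNS} A.~Gupta, A.~Kumar, V.~Nagarajan, and X.~Shen. Stochastic
load balancing on unrelated machines. In \emph{SODA}, 2018.
arXiv:1904.07271.
\bibitem{IKM} S.~Im, J.~Kulkarni, and K.~Munagala. Competitive
algorithms from competitive equilibria: non-clairvoyant scheduling under
polyhedral constraints. \emph{J. ACM}, 65(1), 2018.
\bibitem{INZ} S.~Im, V.~Nagarajan, and R.~van der Zwaan. Minimum latency
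submodular cover. \emph{ACM Trans. Algorithms}, 13(1), 2016.
\bibitem{LL} E.~L. Lawler and J.~Labetoulle. On preemptive scheduling of
unrelated parallel processors by linear programming. \emph{J. ACM},
25(4), 1978.
\bibitem{LMR} F.~T. Leighton, B.~M. Maggs, and S.~B. Rao. Packet routing
and job-shop scheduling in $O(\text{congestion}+\text{dilation})$ steps.
\emph{Combinatorica}, 14(2), 1994.
\bibitem{LR} G.~Lin and R.~Rajaraman. Approximation algorithms for
multiprocessor scheduling under uncertainty. In \emph{SPAA}, 2007.
\bibitem{Mal} G.~Malewicz. Parallel scheduling of complex dags under
uncertainty. In \emph{SPAA}, 2005.
\bibitem{Mar} K.~Marton. A measure concentration inequality for
contracting Markov chains. \emph{Geom. Funct. Anal.}, 6(3), 1996.
\bibitem{PST} S.~Plotkin, D.~B. Shmoys, and \'E.~Tardos. Fast
approximation algorithms for fractional packing and covering problems.
\emph{Math. Oper. Res.}, 20(2), 1995.
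\bibitem{SS} G.~Sagnol and D.~Schmidt genannt Waldschmidt. Restricted
adaptivity in stochastic scheduling. In \emph{ESA}, 2021.
arXiv:2106.15393.
\bibitem{SWW} D.~B. Shmoys, J.~Wein, and D.~P. Williamson. Scheduling
parallel machines on-line. \emph{SIAM J. Comput.}, 24(6), 1995.
\bibitem{Tal} M.~Talagrand. Concentration of measure and isoperimetric
inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81, 1995.
\bibitem{Voc} B.~V\"ocking. How asymmetry helps load balancing.
\emph{J. ACM}, 50(4), 2003.
\bibitem{WP} G.~Weiss and M.~Pinedo. Scheduling tasks with exponential
service times on non-identical processors to minimize various cost
functions. \emph{J. Appl. Probab.}, 17(1), 1980.
\bibitem{Whi} P.~Whittle. Restless bandits: activity allocation in a
changing world. \emph{J. Appl. Probab.}, 25A, 1988.
\end{thebibliography}

\appendix

\section{Problem Reformulation}\label{app:reform}

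This appendix derives Theorem~\ref{thm:main} from
Theorem~\ref{thm:core}. We first treat one deadline on a general
instance, and then double the deadline. Let $\delta=10^{-4}$.

\begin{lemma}\label{lem:deadline}
Given an instance of \geni\ and a deadline $T$, there is a randomized
polynomial-time schedule that stops after time
$O(T\log\log\min\{m,n\})$. If some schedule $\Sigma$ completes all jobs
by time $T$ with probability at least $1-\delta$, then this schedule
completes all jobs with probability at least $3/4$.
\end{lemma}
\begin{proof}
Scale time so that $T=1$. We make three reductions.

\emph{Few jobs.} Let $p'_j=\min\{p_j,\,v_j/(400m^2)\}$. We claim that
$\|\E[p']\|\le2$. By duality, there is a vector $y\ge0$ with
$y\cdot w\le\|w\|$ for all $w\ge0$, and with equality at $w=\E[p']$. The
variable $X=y\cdot p'$ is a sum of independent terms in $[0,1/400]$, so
its variance is at most $\E[X]/400$. If $\E[X]>2$, Chebyshev's
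inequality gives $\Pr[X\le1]\le1/200$. This contradicts
$\Pr[\|p\|\le1]\ge1-\delta$, and the claim follows.

Hence we can compute a fractional assignment of jobs to machines in
which every machine has expected load at most $2$ for the sizes $p'$.
Move every fraction with $v_{ij}<v_j/m$ to a fastest machine of its job.
These fractions had total load at most $2m$, so they now add at most
$2$. Assign each job to one machine at random, independently, according
to the resulting fractions.

Each job now takes time at most $1/(400m)$. So each machine's load has
mean at most $4$ and variance at most $1/(100m)$. We run this assignment
for time $5$. By Chebyshev's inequality and a union bound, every job
receives work $p'_j$ with probability at least $0.99$. If also
$\|p\|\le1$, then $\sum_jp_j/v_j\le m$, and at most $400m^3$ jobs remain
live. If more remain, we give up.

By Markov's inequality, with probability at least $0.99$ a replay of
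$\Sigma$ still succeeds with conditional probability at least $0.99$.
Assume that it does. From now on the instance consists of the live jobs
with their conditional laws, and $n\le400m^3$ is their number. If
$n\le n_0$, we run each job in turn for time $1$ on its fastest machine,
which succeeds whenever $\Sigma$ would. Otherwise we continue.

\emph{Few machines.} Keep $n$ fastest machines for each job (all of them
if $m\le n$), and delete the machines that no job keeps. If $\Sigma$
runs a job on a deleted machine, then one of that job's $n$ kept
machines is free and is at least as fast. So $\Sigma$ can be simulated
on the at most $n^2$ kept machines, with the real work never behind the
simulated work.

\emph{Few sizes.} Let $\hat p_j$ be the smallest checkpoint that is at
least $p_j$, or $a_{jL}$ if there is none. A schedule for the sizes
$\hat p$ can be run on the true jobs. Indeed, once a job has completed
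or has reached a checkpoint, we know whether $\hat p_j$ equals that
checkpoint. If $\Sigma$ succeeds, then $p_j\le v_j\le a_{jL}$ for all
$j$. So $\hat p\ge p$ with probability at least $0.99$.

The rounded instance is feasible. To see this, first give each job work
$a_{j0}$ on its fastest machine, in total time $1$. Then simulate
$\Sigma$, holding each of its assignments twice as long. When a rounded
job completes, draw a size $p_j$ for the simulation from its conditional
law given $\hat p_j$. While the rounded job is live, we have
$\hat p_j>a_{j0}$ and hence $p_j>\hat p_j/2$. Its simulated work is
below $\hat p_j/2$, so the simulation correctly treats it as live. When
the simulated job completes, the rounded job has been offered work
$a_{j0}+2p_j\ge\hat p_j$. Thus all rounded jobs complete by time $3$
with probability at least $0.99$.

Now apply Theorem~\ref{thm:core}. The total failure probability is at
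most $0.01+\delta+0.01+0.01+0.1<1/4$.
\end{proof}

The doubling argument below is standard in stochastic optimization; see,
for example,~\cite{INZ}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T^*$ be the makespan of an arbitrary schedule $\Sigma^*$. Let
$T_0=\max_j\E[p_j]/v_j\le\E[T^*]$ and $T_k=2^kT_0$. In phase
$k=0,1,\dots$, we replay the schedule of Lemma~\ref{lem:deadline} with
deadline $T_k$, computed for the live jobs and their conditional laws.
In the first phase $K$ with $T_K\ge\sum_j(\max p_j)/v_j$, we instead run
the jobs one at a time on their fastest machines. The number of phases
is polynomial.

Let $u_k$ be the probability that some job is live after phase $k$, and
let $u_{-1}=1$. Before phase $k$, replaying $\Sigma^*$ is a schedule for
the conditional instance. By Markov's inequality, its conditional
probability of missing the deadline exceeds $\delta$ with probability at
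most $\Pr[T^*>T_k]/\delta$. Therefore
\[
u_k\le u_{k-1}/4+\Pr[T^*>T_k]/\delta .
\]
Let $S=\sum_{k=0}^KT_ku_{k-1}$. Since $T_{k+1}=2T_k$ and
$\sum_kT_k\Pr[T^*>T_k]\le2\E[T^*]$, we get
$S\le T_0+S/2+4\E[T^*]/\delta$. So $S=O(\E[T^*])$, and our expected
makespan is $O(S\log\log\min\{m,n\})$.
\end{proof}

\section{The Offline Optimum}\label{app:gap}

The instance below is a stochastic relative of the related-machines
lower bound in~\cite{SWW}.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For a large integer $K$, let $q=1/(32K)$ and $n=q^{-2K}$, so that
$K=\Theta(\log n/\log\log n)$. The sizes are i.i.d.\ on
$\{1,2,4,\dots,2^K\}$, with $\Pr[p_j\ge2^k]=q^k$. For $k=0,\dots,K$,
there are $2nq^k$ machines of speed $2^k$.

We have $nq^k\ge\sqrt n$ for all $k$. By a Chernoff bound, except with
probability $(K+1)e^{-\sqrt n/3}$, every job can have its own machine
with speed equal to its size. The offline optimum is then at most $1$,
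and it is always at most $2^K$. Its expectation is at most $1+o(1)$.

Now fix any schedule, and let $t=K/4$. For $1\le k\le K$, the $k$th
piece of a job is its work between $2^{k-1}$ and $2^k$. Let $f_{jk}$ be
the fraction of this piece of job $j$ that is done by time $t$ on
machines faster than $2^k$. These machines have total speed at most
$4n(2q)^{k+1}$, so
\[
\sum_jf_{jk}\le16\,t\,n\,q^{k+1}.
\]
We have $f_{jk}=0$ unless $p_j\ge2^k$. Moreover, the schedule cannot
distinguish between values $p_j\ge2^k$ before the $k$th piece is
finished. Call job $j$ \emph{largest} if $p_j=2^K$. Then
$\E[f_{jk}\one\{j\text{ largest}\}]=q^{K-k}\E[f_{jk}]$, and so
\[
\E\Big[\sum_{j\text{ largest}}\ \sum_kf_{jk}\Big]\le16\,tKq\sqrt n .
\]
A largest job that completes by time $t$ spends time at least
$(1-f_{jk})/2$ on its $k$th piece, so it has
$\sum_kf_{jk}\ge K-2t=K/2$. The expected number of such jobs is
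therefore at most $32\,tq\sqrt n=\sqrt n/4$. With probability $1-o(1)$,
there are at least $\sqrt n/2$ largest jobs. By Markov's inequality, the
makespan exceeds $K/4$ with probability at least $1/2-o(1)$.
\end{proof}

\end{document}
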